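# A Characterization of Fast Rates for Parsimonious Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which families of models admit an oracle inequality with leading constant one and a remainder of order (complexity + log(1/δ))/n. Such inequalities are known for complexity penalization over nested convex classes. We consider inequalities that hold for every distribution, confidence level and sample size up to a given horizon. We also require them to be parsimonious: they must bound the complexity of the chosen function together with its risk. For bounded predictions and a family of smooth losses, including the logistic loss and the quadratic loss with labels in a strictly larger interval, we show that some method satisfies such an inequality if and only if two conditions hold. The complexity must dominate a local Rademacher average, and the midpoint of any two functions must admit a suitable random rounding to functions of comparable complexity. No nesting or convexity is assumed. When the conditions hold, penalized empirical risk minimization satisfies the inequality, so up to constants it achieves every guarantee of this form that any method achieves. As applications, size-penalized ReLU networks of bounded depth and sums of regression trees satisfy these inequalities, while no method that returns a single tree does so with a remainder nearly linear in the number of leaves.

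## 1 Introduction

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent pairs with an unknown distribution $P$ on $\mathcal X\times\mathcal Y$. Predictions lie in a compact interval $I$. A bounded loss $\ell$ gives each function $f:\mathcal X\to I$ a risk and an empirical risk,

$$R(f)=\mathbf E\,\ell(Y,f(X)),\qquad \hat R(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).$$

Given models $\mathcal G_1,\mathcal G_2,\ldots$, a model selection method chooses an index $\hat m$ and a function $f_n\in\mathcal G_{\hat m}$. Complexity penalization does this by minimizing $\hat R(f)+p_j$ over all $j$ and $f\in\mathcal G_j$.

Empirical risks fluctuate on the scale $n^{-1/2}$, so it is not obvious that penalties of order $1/n$ are useful. Bartlett (2008) showed that they are when the models are nested. The following form of his theorem comes from his Lemmas 5 and 7, with the free constant set to $11/2$.

**Theorem 1** (Bartlett, 2008). *Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$, let $f_j^*$ minimize $R$ over $\mathcal G_j$, and let $0<\epsilon_1\le\epsilon_2\le\cdots$. Suppose that for every $j$ and $f\in\mathcal G_j$, each of $R(f)-R(f_j^*)$ and $\hat R(f)-\hat R(f_j^*)$ is at most twice the other plus $\epsilon_j$. Then complexity penalization with $p_j=11\epsilon_j/2$ satisfies*

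$$R(f_n)+\epsilon_{\hat m}\le\inf_j\left(R(f_j^*)+14\epsilon_j\right).$$

For finite-dimensional convex models and a Lipschitz, uniformly convex loss, the hypothesis holds with probability $1-e^{-s}$ for $\epsilon_j=c(d_j+s)/n$, where $d_j=\dim(\mathcal G_j)\log(en)+\log j$. The conclusion then has three features. The leading constant is one, the remainder is fast, and the term $\epsilon_{\hat m}$ makes the choice *parsimonious*: a large model is selected only if it brings a corresponding reduction in risk.

Less is known without nesting and convexity. Fast rates can fail for a single nonconvex class (Lee et al., 1998), and for penalized selection from a finite dictionary (Lecué, 2007; Juditsky et al., 2008). The general fast-rate results that cover nonconvex models have a leading constant larger than one (Barron et al., 1999; Lecué and Mendelson, 2012). So do the standard results for trees and networks (Donoho, 1997; Schmidt-Hieber, 2020). This matters under misspecification: a leading constant $1+a$ with remainder $d/(an)$ gives only $\sqrt{d/n}$ when the approximation error is of order one.

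Constant one can be recovered by aggregation (Audibert, 2007; Rigollet and Tsybakov, 2011; Lecué and Rigollet, 2014), but the output is then a mixture that need not belong to any of the models. For the related property of strong margin adaptivity, Arlot and Bartlett (2011) proved a positive result for nested models and a negative one for some non-nested models, and asked where the boundary lies.

Two questions follow. For which models and remainders can the conclusion of Theorem 1 be achieved by any method at all? And when it can, does complexity penalization achieve it?

We answer both for distribution-free inequalities that hold at all confidence levels and all sample sizes up to a horizon, under the smooth losses defined in Section 2. The first answer consists of one condition on the size of the models and one on their geometry. The second answer is yes, up to constants. The geometric condition concerns the family as a whole, and it can hold when the individual models are not convex.

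Several ingredients come from earlier work. The use of strong convexity along segments is due to Audibert (2007), and Mendelson (2019) used midpoints. The negative quadratic term in our upper bound, and its symmetrization, follow Liang et al. (2015) and Kanade et al. (2022). Our geometric condition is a two-point, complexity-weighted relative of stochastic mixability (Mehta and Williamson, 2014; van Erven et al., 2015). For the converse we use Fano's inequality in the classical way (see Yang and Barron, 1999), together with a construction with hidden signs from Liang et al. (2015). Their lower bound, for a single class, is a difference of two complexities at different sample sizes. Here we bound the complexities of all the models, with no assumption on how they vary with the sample size.

## 2 Oracle inequalities

Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $I$. We take it to be countable, to avoid questions of measurability. Fix an integer horizon $N\ge1$ and a *complexity* $d:\mathcal F\to[1,\infty)$, which may depend on $N$. For real $k\ge1$, put

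$$\mathcal F_k=\{f\in\mathcal F:d(f)\le k\}.$$

An arbitrary family of models $\mathcal G_j$ with complexities $d_j$ corresponds to $d(f)=\inf\{d_j:f\in\mathcal G_j\}$. A nonparametric rate $\epsilon_j$ at sample size $N$ corresponds to $d_j=N\epsilon_j$.

**Definition 2.** The complexity $d$ is *attainable with constant* $K\ge1$ if, for every $n\le N$ and $s>0$, there is an estimator $f_n$ with values in $\mathcal F$ such that for every $P$, with probability at least $1-e^{-s}$,

$$R(f_n)+\frac{d(f_n)}n\le\inf_{g\in\mathcal F}\left(R(g)+K\,\frac{d(g)+s}n\right).\tag{1}$$

The estimator may be randomized and may depend on $s$.

For $\lambda\ge1$, the *penalized estimator* $\hat f$ is any measurable choice that minimizes

$$\hat R(f)+\lambda\,d(f)/n$$

over $\mathcal F$ to within $1/n$. It does not depend on $s$.

A *design* is a list $x_1,\ldots,x_n\in\mathcal X$ with $n\le N$, repetitions allowed. Given a design, we identify a function with its vector of values, and write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the unnormalized Euclidean norm and inner product. With $\sigma$ a vector of independent uniform signs, define

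$$w_k(r)=\sup_{g\in\mathcal F_k}\mathbf E\sup\{\langle\sigma,f-g\rangle:f\in\mathcal F_k,\ |f-g|\le r\},$$

and set $w_k(r)=0$ if $\mathcal F_k$ is empty. Our two conditions involve constants $K_1,K_2\ge1$.

**(C)** *For every design, every $k\ge1$ and every $r>0$,*

$$w_k(r)\le K_1\left(r\sqrt k+k\right).$$

**(M)** *For all $f,g\in\mathcal F$ and every finite $S\subseteq\mathcal X\times\mathcal Y$, there is a random $h\in\mathcal F$ such that $\mathbf E\,d(h)\le K_2(d(f)+d(g))$ and, for all $(x,y)\in S$,*

$$\mathbf E\,\ell(y,h(x))\le\frac{\ell(y,f(x))+\ell(y,g(x))}2-\frac{(f(x)-g(x))^2}{K_2}+K_2\,\frac{d(f)+d(g)}N.$$

Condition (C) is a sub-root bound on the local Rademacher averages of $\mathcal F_k$, with fixed point of order $k/n$ (Bartlett et al., 2005). Condition (M) asks for a random function, of comparable complexity, that obtains a fixed fraction of the gain from averaging $f$ and $g$.

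We call the loss *regular* if $\{-1,1\}\subseteq\mathcal Y\subseteq[-1,1]$ and, for some $B\ge1$,

$$\ell(y,t)=\psi(t)-yt+b(y),\qquad \frac1B\le\psi''\le B,\qquad|\psi'|\le1-\frac1B\quad\text{on }I.\tag{2}$$

The quadratic loss $(y-t)^2/2$ is regular when $I\subset(-1,1)$. For labels $\pm1$, the logistic loss $\log(1+e^{-2yt})$ is regular on every compact interval. So is the exponential loss $e^{-yt}$, once it is written as a function of $\sinh t$. Throughout, $c,c_1,c_2$ denote positive constants that depend only on the loss and on $I$, and $c$ may change from line to line.

**Theorem 3.**

*(i) Suppose that $\ell(y,\cdot)$ is Lipschitz, uniformly in $y$, and that (C) and (M) hold. If $\lambda\ge cK_1^2K_2^2$, then for all $n\le N$, $s>0$ and $P$, the penalized estimator satisfies (1) with $K=4\lambda$, with probability at least $1-e^{-s}$.*

*(ii) Suppose that the loss is regular and that $d$ is attainable with constant $K$. Then (C) holds with $K_1=cK^3$, and (M) holds with $K_2=cK$.*

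*Thus, for a regular loss, if any method attains $d$ with constant $K$, then the penalized estimator with $\lambda=cK^8$ attains it with constant $4\lambda$.*

No constant depends on $\mathcal F$, $d$ or $N$. If $d$ is constant, the penalized estimator is an empirical risk minimizer. The theorem then characterizes the classes that can be learned at rate $(d+s)/n$, for all $n\le N$ and $s>0$, by an estimator that stays in the class.

The randomness in (M) is needed. Consider the constant functions on a grid of mesh $N^{-1/2}$, with $d\equiv1$. Unbiased rounding of the midpoint gives (M) with $K_2=c$. For adjacent $f$ and $g$, however, every fixed $h$ loses order $N^{-1/2}$ on one of the labels $\pm1$.

The term $d(f_n)/n$ in (1) is also needed. Take the quadratic loss and the rational constants in $I=[-1/2,1/2]$, with $d(\pm1/2)=1$ and $d=10N$ elsewhere. A clipped and rounded sample mean satisfies (1) with that term deleted. The penalized estimator always returns $\pm1/2$, and has worst-case error of order $n^{-1/2}$. The theorem makes no claim about such non-parsimonious inequalities, nor about inequalities that hold only in expectation or at a single sample size.

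Both conditions are often easy to check. Call the loss *uniformly convex* if

$$\frac{\ell(y,t)+\ell(y,t')}2-\ell\Big(y,\frac{t+t'}2\Big)\ge c(t-t')^2$$

for all $y,t,t'$. Every regular loss has this property. For such a loss, (M) holds whenever $\mathcal F$ is closed under averaging and

$$d\big((f+g)/2\big)\le c\,(d(f)+d(g)).\tag{3}$$

Nested convex models with increasing complexities satisfy (3), and so do the nonconvex families below. A *tree* is a function on $\mathbb R^2$ that is constant on the cells, or leaves, of a recursive axis-parallel partition. All weights, thresholds and leaf values are taken to be rational.

**Corollary 4.** *Let the loss be Lipschitz and uniformly convex. In both of the following cases, the penalized estimator with $\lambda=c$ attains $d$ with constant $4\lambda$.*

*(a) $\mathcal F$ consists of the $I$-valued functions on $\mathbb R^p$ computed by feedforward ReLU networks with at most $H$ layers, a linear output unit, and no bound on the weights. The complexity is $d(f)=WH\log(e(W+p))\log(eN)$, where $W$ is the least number of parameters of such a network computing $f$.*

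*(b) $\mathcal F$ consists of the $I$-valued finite sums of trees, and $d(f)$ is $\log(eN)$ times the least total number of leaves needed to represent $f$.*

For single trees, by contrast, every method fails.

**Corollary 5.** *Take the quadratic loss with $\mathcal Y=[-1,1]$ and $I=[-1/2,1/2]$. Let $\mathcal F$ be the $I$-valued trees, and let $d(f)$ be $\beta$ times the least number of leaves of $f$, where $1\le\beta\le N$. If $d$ is attainable with constant $K$, then $K\ge c(N/\beta)^{1/4}$.*

Trees satisfy (C) with $\beta=\log(eN)$, so the obstruction is geometric. The average of two trees with $k$ leaves can require $k^2$ leaves.

## 3 Proof

We use the contraction inequality and two standard facts about Rademacher suprema. If $Z=\sup_a\langle\sigma,a\rangle$, where the supremum is over vectors of norm at most $r$, then

$$\operatorname{var}Z\le4r^2,\qquad\log\mathbf E\,e^{t(Z-\mathbf EZ)}\le2t^2r^2\quad(t\ge0).\tag{4}$$

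See Boucheron et al. (2013), Theorem 3.1, and Theorem 6.7 with its proof. For the Fano and Bretagnolle–Huber inequalities, see Tsybakov (2009, Chapter 2). We write $\ell_f(x,y)=\ell(y,f(x))$, and $P_n$ for the empirical distribution.

Both parts of the theorem use the following peeling bound.

**Lemma 6.** *Let $(a_f)$ be a countable family of vectors, and let $\nu(f)\ge1$. Suppose that $|a_f|^2\le\nu(f)/64$ for all $f$, and that $\mathbf E\sup_{\nu(f)\le k}\langle\sigma,a_f\rangle\le k/8$ whenever this index set is nonempty. Then*

$$\mathbf E\exp\Big(4\sup_f\big(\langle\sigma,a_f\rangle-\nu(f)\big)\Big)\le1.$$

*Proof.* For $k=2,4,8,\ldots$, let $Z_k$ be the supremum of $\langle\sigma,a_f\rangle$ over $k/2\le\nu(f)<k$, omitting empty sets. By (4),

$$\mathbf E\,e^{4(Z_k-k/2)}\le e^{k/2+k/2-2k}=e^{-k}.$$

These bounds sum to less than one. □

### 3.1 Sufficiency

We first compare the penalized estimator with a random midpoint. This produces a negative quadratic term, while keeping half of the penalty.

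**Lemma 7.** *Under (M), for every sample of size $n\le N$ and every $g\in\mathcal F$,*

$$n\big(\hat R(\hat f)-\hat R(g)\big)\le-\frac{|\hat f-g|^2}{12K_2^2}-\frac\lambda2d(\hat f)+3\lambda d(g).$$

*Proof.* Let $\Delta$ denote the left side, and let $\bar d=d(\hat f)+d(g)$. Comparing $\hat f$ with $g$ gives

$$\Delta\le2\lambda d(g)-\lambda d(\hat f).\tag{5}$$

Apply (M) to $\hat f$ and $g$, with $S$ the sample. Since $n\le N$,

$$
\begin{aligned}
n\hat R(\hat f)&\le\mathbf E\big[n\hat R(h)+\lambda d(h)\big]+1\\
&\le\frac{n\hat R(\hat f)+n\hat R(g)}2-\frac{|\hat f-g|^2}{K_2}+K_2\bar d+\lambda K_2\bar d+1.
\end{aligned}
$$

Therefore

$$\Delta\le-2|\hat f-g|^2/K_2+6\lambda K_2\bar d.\tag{6}$$

Take the convex combination of (5) and (6) that gives weight $1/(24K_2)$ to (6). □

Next we show that these negative terms absorb the fluctuations of the empirical risk.

**Lemma 8.** *Assume (C) and a Lipschitz loss. Let $0<\kappa\le1$, $g\in\mathcal F$ and $n\le N$. There is a number $A=cK_1^2/\kappa\ge1$ such that, with probability at least $1-e^{-s}$, every $f\in\mathcal F$ satisfies*

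$$n(P-P_n)(\ell_f-\ell_g)\le2\kappa|f-g|^2+2A\big(d(f)+d(g)+s\big).$$

*Proof.* Put $G_f=\ell_f-\ell_g+\kappa(f-g)^2$. At each point $(x,y)$, this is an $L$-Lipschitz function of $f(x)-g(x)$ that vanishes at zero, where $1\le L\le c$. Set $A=256L^2K_1^2/\kappa$. Given the sample, define

$$a_f=\frac1A\big(G_f(X_i,Y_i)\big)_{i\le n},\qquad\nu(f)=d(f)+d(g)+\frac\kappa A|f-g|^2.$$

Then $|a_f|^2\le L^2\nu(f)/(A\kappa)\le\nu(f)/64$. If $\nu(f)\le k$, then $f,g\in\mathcal F_k$ and $|f-g|^2\le kA/\kappa$. By contraction and (C),

$$\mathbf E_\sigma\sup_{\nu(f)\le k}\langle\sigma,a_f\rangle\le\frac{LK_1}A\Big(k\sqrt{A/\kappa}+k\Big)\le\frac k8.$$

Lemma 6 shows that $V=\sup_f(\langle\sigma,a_f\rangle-\nu(f))$ satisfies $\mathbf Ee^{4V}\le1$.

Now define

$$
\begin{aligned}
U&=\sup_f\Big[n(P-P_n)(\ell_f-\ell_g)-2\kappa|f-g|^2-2A(d(f)+d(g))\Big]\\
&=\sup_f\Big[n(P-P_n)G_f-\kappa n(P+P_n)(f-g)^2-2A(d(f)+d(g))\Big].
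\end{aligned}
$$

By Jensen's inequality, replacing $P$ in the second line by the empirical distribution of an independent sample can only increase $\mathbf Ee^{2U/A}$. Exchange the $i$th points of the two samples according to the sign $\sigma_i$. This preserves their joint law and the quadratic term. The resulting supremum is at most $A(V'+V'')$, where $V'$ and $V''$ each have the law of $V$. By Cauchy–Schwarz,

$$\mathbf Ee^{2U/A}\le\mathbf Ee^{4V}\le1.$$

Hence $U\le As/2$ with probability at least $1-e^{-s}$. □

To prove Theorem 3(i), take $\kappa=1/(24K_2^2)$ and $\lambda\ge8A$. Adding the two lemmas shows that, for fixed $g$, with probability at least $1-e^{-s}$,

$$nR(\hat f)+\frac\lambda4d(\hat f)\le nR(g)+\frac{13\lambda}4d(g)+\frac\lambda4s.$$

Choose $g$ to minimize the right side to within $3\lambda/4$. Since $d\ge1$ and $\lambda\ge4$, this gives (1) with $K=4\lambda$.

### 3.2 Necessity

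Assume now that the loss is regular and that $d$ is attainable with constant $K$. By (2), the interval $I$ has length at most $2B$ and the loss is $2$-Lipschitz. In particular, $|\ell_f-\ell_g|\le4B$ for all $f,g$.

We begin with the geometric condition. If two distributions are hard to distinguish, some output of the estimator must be good for both. When one distribution favors $f$ and the other favors $g$, that output acts as a midpoint.

**Lemma 9.** *Condition (M) holds with $K_2=1024B^3K$.*

*Proof.* Fix $f,g\in\mathcal F$ and a finite set $S=S_0\times\{-1,1\}$. Put

$$\bar d=d(f)+d(g),\qquad\delta=\ell_f-\ell_g,\qquad\gamma=\frac1{128BK}.$$

Let $P$ be a distribution on $S$, let $n\le N$, and let $v=\operatorname{var}_P\delta$. Define $P_\pm$ to have density $1\mp\gamma(\delta-P\delta)$ with respect to $P$. These densities are at least $1/2$, so

$$\mathrm{KL}(P_+,P_-)\le\chi^2(P_+,P_-)\le8\gamma^2v.$$

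The corresponding risks satisfy

$$R_+(h)+R_-(h)=2R(h)\quad\text{for all }h,\qquad R_+(f)+R_-(g)=R(f)+R(g)-\gamma v.$$

Take the estimator for sample size $n$ and $s=8n\gamma^2v+2$. Let $E_\pm$ be the set of samples and random seeds on which it satisfies (1) for $P_\pm$. If these sets were disjoint, $E_+$ would define a test between the two distributions whose error probabilities sum to at most $2e^{-s}$. The Bretagnolle–Huber inequality says that this sum is at least $\frac12e^{-8n\gamma^2v}$, which exceeds $2e^{-s}$. So the sets intersect.

Let $h$ be the output at a point of the intersection. Add its inequality against $f$ under $P_+$ to its inequality against $g$ under $P_-$:

$$2nR(h)+2d(h)\le nR(f)+nR(g)-n\gamma v+K\bar d+2Ks.$$

Since $2Ks\le n\gamma v/2+4K$ and $\bar d\ge2$,

$$nR(h)+d(h)\le n\frac{R(f)+R(g)}2-\frac{n\gamma v}4+2K\bar d.\tag{7}$$

Whichever of $f$ and $g$ has smaller risk satisfies (7) with $v$ replaced by $(P\delta)^2$, because $|P\delta|/2\ge\gamma(P\delta)^2/4$. Moreover, $\max\{v,(P\delta)^2\}\ge P\delta^2/2$. Writing

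$$e_h=\ell_h-\frac{\ell_f+\ell_g}2+\frac{\gamma\delta^2}8,$$

we conclude that $\inf_h\,(d(h)+nPe_h)\le2K\bar d$.

Now let $\mu$ be any nonnegative measure on $S$ of mass at most $N$. Since $|e_h|\le5B$, rounding the mass up to a positive integer gives

$$\inf_h\,\big(d(h)+\mu e_h\big)\le2K\bar d+5B<5BK\bar d.$$

The measures $\mu$ form a compact convex set of finite dimension, and $\mathbf E[d(h)+\mu e_h]$ is affine in $\mu$ and in the law of $h$. The minimax theorem (Fan, 1953) therefore gives a random $h$, taking finitely many values, such that

$$\mathbf E\,d(h)+\mu(\mathbf E\,e_h)\le5BK\bar d\qquad\text{for every such }\mu.$$

The choice $\mu=0$ bounds $\mathbf E\,d(h)$. Taking $\mu$ to be a point mass of weight $N$ gives $\mathbf E\,e_h\le5BK\bar d/N$ at every point of $S$.

For $y=\pm1$, (2) implies $|\delta(x,y)|\ge|f(x)-g(x)|/B$. This proves the inequality in (M) for these two labels. The difference between its two sides is affine in $y$, so it holds for every $y\in\mathcal Y$. □

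We prove (C) in two steps, treating distances above and below

$$r_k=8\sqrt{BKk}$$

separately. Well-specified distributions control the larger distances.

**Lemma 10.** *For every design, $k\ge1$ and $r>0$,*

$$w_k(r)\le w_k(r_k)+c_1r\sqrt{Kk}.$$

*Proof.* We may assume $r\ge r_k$. Let the design have $n$ points, and let $g\in\mathcal F_k$. Suppose that $g_1,\ldots,g_M\in\mathcal F_k$ lie within distance $r$ of $g$ and are pairwise more than $r/2$ apart. We claim that $\log M\le cKk$. We may assume $M\ge2$, which forces $r^2\le16B^2n$.

For $f\in\mathcal F$, define $P_f$ by drawing $J$ uniformly from $\{1,\ldots,n\}$, setting $X=x_J$, and drawing $Y\in\{-1,1\}$ with mean $\psi'(f(x_J))$. Under $P_f$, every $h$ satisfies

$$R(h)-R(f)\ge\frac{|h-f|^2}{2Bn}.$$

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathrm{KL}(P_{g_j},P_g)\le B^3r^2/n$.

Use the estimator for $s=1$ and sample size $m=\lceil nr_k^2/r^2\rceil\le n$. Under $P_{g_j}$, with probability at least $1-1/e$,

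$$|f_m-g_j|^2\le4BKkn/m\le r^2/16,$$

and in that case $f_m$ determines $j$. Fano's inequality gives

$$(1-1/e)\log M\le mB^3r^2/n+\log2\le B^3(r_k^2+16B^2)+\log2,$$

which proves the claim.

Take a maximal family $g_1,\ldots,g_M$ of this kind. Let $Z_j$ be the supremum of $\langle\sigma,f-g\rangle$ over those $f\in\mathcal F_k$ with $|f-g|\le r$ and $|f-g_j|\le r/2$. By maximality, these sets cover the ball of radius $r$ about $g$ in $\mathcal F_k$. We have $\mathbf EZ_j\le w_k(r/2)$, and (4) gives $\mathbf E\max_j(Z_j-\mathbf EZ_j)\le r\sqrt{8\log M}$. Thus

$$w_k(r)\le w_k(r/2)+cr\sqrt{Kk}.$$

Iterate until the radius is below $r_k$. □

At smaller distances we use misspecified distributions and the parsimony of the estimator. A large Rademacher average would allow the oracle to exploit signs that the estimator has not seen. The estimator could keep up only by choosing a function whose complexity is too large for (1).

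**Lemma 11.** *Let $\Lambda$ be the supremum of $w_k(r_k)/k$ over all designs and all $k\ge1$. Then $\Lambda\le cK^3$.*

*Proof.* Note that $\Lambda\le2BN<\infty$. Let $q=\lceil c_2K^2\rceil$, with $c_2$ so large that

$$2c_1\sqrt{2BK/q}\le\frac1{16},\qquad q\ge128B,\qquad\sqrt q>128(32B^2+4)K.\tag{8}$$

Suppose, for a contradiction, that $\Lambda>4Bq^{3/2}$.

*Step 1: short designs have smaller averages.* Take a design with at most $N/q$ points, and repeat each point $q$ times. Distances are multiplied by $\sqrt q$, and each sign is replaced by a sum of $q$ signs. Such a sum is symmetric and has mean absolute value at least $\sqrt q/2$. Apply Jensen's inequality to these absolute values, and Lemma 10 to the longer design. On the short design, this gives

$$w_u(r)\le\frac{2\Lambda u}{\sqrt q}+2c_1r\sqrt{Ku}\qquad(u\ge1,\ r>0).\tag{9}$$

*Step 2: a random distribution.* Choose a design $x_1,\ldots,x_n$, a level $k$ and a function $g\in\mathcal F_k$ such that

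$$Z=\sup\{\langle\sigma,f-g\rangle:f\in\mathcal F_k,\ |f-g|\le r_k\}$$

satisfies $\mathbf EZ\ge\Lambda k/2$. Since $Z\le2Bn$, we have $n\ge q$. Put

$$m=\lfloor n/q\rfloor,\qquad\alpha=\frac mn\in\Big[\frac1{2q},\frac1q\Big],\qquad a=\frac{\sqrt q}{32\Lambda}.$$

Our assumption on $\Lambda$ gives $a/\alpha\le1/B$.

Given $\sigma$, define $P_\sigma$ by drawing $J$ uniformly from $\{1,\ldots,n\}$, setting $X=x_J$, and drawing $Y\in\{-1,1\}$ with mean $\psi'(g(x_J))+(a/\alpha)\sigma_J$. By (2), this mean lies in $[-1,1]$, and

$$m\big(R_\sigma(g)-R_\sigma(f)\big)=a\langle\sigma,f-g\rangle-\alpha\rho(f),$$

where $\rho(f)=\sum_i[\psi(f(x_i))-\psi(g(x_i))-\psi'(g(x_i))(f(x_i)-g(x_i))]$ satisfies

$$\frac{|f-g|^2}{2B}\le\rho(f)\le\frac{B|f-g|^2}2.$$

Draw $\sigma$, and run the estimator for $s=1$ on $m$ observations from $P_\sigma$. Define

$$\Gamma=a\langle\sigma,f_m-g\rangle-\frac\alpha{2B}|f_m-g|^2-d(f_m).$$

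*Step 3: the oracle inequality makes $\Gamma$ large.* With probability at least $1-1/e$, inequality (1) holds. Applying it against the functions in the definition of $Z$ gives

$$\Gamma\ge aZ-Br_k^2/2-2Kk=aZ-(32B^2+2)Kk.$$

By (4) and Chebyshev's inequality, $Z\ge\mathbf EZ-8r_k\ge\Lambda k/4$ with probability at least $15/16$. In that case $aZ\ge k\sqrt q/128$. Hence (8) gives

$$\Pr(\Gamma>2k)\ge1-\frac1e-\frac1{16}.\tag{10}$$

*Step 4: the unseen signs make $\Gamma$ small.* Let $T$ be the set of indices $J$ drawn for the sample. It is independent of $\sigma$ and has at most $N/q$ elements. A subscript $T$ or $T^c$ will denote restriction to those coordinates. Given $T$, put

$$a_f=a(f-g)_T,\qquad\nu(f)=d(f)+d(g)+\frac\alpha{2B}|f-g|_T^2.$$

Since $a\le\alpha\le1/q$, we have $|a_f|^2\le2B\nu(f)/q\le\nu(f)/64$. If $\nu(f)\le u$, then $f,g\in\mathcal F_u$ and $|f-g|_T^2\le2Bu/\alpha$. So (9) and (8) give

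$$\mathbf E\sup_{\nu(f)\le u}\langle\sigma_T,a_f\rangle\le\frac{2a\Lambda u}{\sqrt q}+2c_1au\sqrt{\frac{2BK}\alpha}\le\frac u{16}+\frac u{16}.$$

Thus Lemma 6 applies, conditionally on $T$.

Given the sampled indices, $\sigma_T$, the labels and the estimator's random seed, the function $f_m$ is fixed, while the signs outside $T$ remain independent and uniform. Averaging over those signs, the coordinates outside $T$ contribute to $e^{4\Gamma}$ a factor of at most

$$\exp\Big(\big(8a^2-2\alpha/B\big)\,|f_m-g|_{T^c}^2\Big)\le1.$$

It follows that

$$\mathbf E\,e^{4(\Gamma-d(g))}\le\mathbf E\exp\Big(4\sup_f\big(\langle\sigma_T,a_f\rangle-\nu(f)\big)\Big)\le1.$$

Since $d(g)\le k$ and $k\ge1$, Markov's inequality gives $\Pr(\Gamma>2k)\le e^{-4}$, contradicting (10). □

Lemmas 10 and 11 give (C) with $K_1=cK^3$. Together with Lemma 9, this proves Theorem 3(ii). The last assertion of the theorem follows by substituting these constants in part (i).

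### 3.3 The corollaries

*Proof of Corollary 4.* Suppose that, on every design, $\mathcal F_k$ has a cover of size at most $e^{ck}$ and radius $1/N$ in the supremum norm. Replacing $f$ by its approximation changes $\langle\sigma,f\rangle$ and $|f-g|$ by at most one each. The maximal inequality for finitely many Rademacher sums then gives

$$w_k(r)\le1+(r+1)\sqrt{2ck},$$

so (C) holds with $K_1=c$. To construct these covers, recall that an $I$-valued class of pseudodimension $v$ has such a cover of size $(cN)^{2v}$ (Anthony and Bartlett, 1999, Theorem 12.2).

In case (a), a fixed architecture with $W$ parameters and at most $H$ layers has pseudodimension at most $cWH\log(eW)$ (Bartlett et al., 2019). There are at most $(W+p+1)^{cW}$ architectures with at most $W$ parameters, so the required cover exists. To average two networks, place them side by side and merge their output units. The result has at most $H$ layers and $W_1+W_2$ parameters, which gives (3).

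In case (b), a sum of trees with $v$ leaves in total lies in the span of the indicators of $v$ rectangles. A rectangle has at most $(N+1)^4$ possible intersections with a design, and each span has pseudodimension at most $v$. Again the required cover exists. Averaging two sums of trees at most adds their numbers of leaves, so (3) holds. In both cases Theorem 3(i) applies. □

*Proof of Corollary 5.* Let $k=2\lceil\sqrt{N/\beta}\,\rceil$, and let $X$ be uniform on $\{1,\ldots,k\}^2$. Choose trees $f$ and $g$, with $k$ leaves each, such that on this grid

$$f(i,j)=\frac{(-1)^i}4,\qquad g(i,j)=\frac{(-1)^j}4.$$

Let $Y\in\{-1,1\}$ have conditional mean $\eta=f+g$. Since $f$ and $g$ are orthogonal, $R(f)=R(g)=R(0)-1/32$.

Consider a tree $h$ with $v$ leaves. On a leaf containing a nonempty $u\times u'$ block of grid points, the sum of $\eta$ is at most $(u+u')/4$ in absolute value. Also $(u+u')^2/(uu')\le uu'+3$. Optimizing the value on each such leaf gives

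$$R(0)-R(h)\le\frac1{32k^2}\sum\frac{(u+u')^2}{uu'}\le\frac1{32}\Big(1+\frac{3v}{k^2}\Big).$$

Thus $R(h)\ge R(f)-3v/(32k^2)$.

By Theorem 3(ii), condition (M) holds with $K_2=cK$. The random tree that it provides for $f$ and $g$ has at most $2K_2k$ leaves in expectation. Integrating the inequality in (M), and using $\mathbf E(f(X)-g(X))^2=1/8$, we obtain

$$\frac1{8K_2}\le\frac{3K_2}{16k}+\frac{2K_2\beta k}N\le9K_2\sqrt{\frac\beta N}.$$

Hence $K_2^2\ge\sqrt{N/\beta}/72$. □
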